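# P-CLASSIC with hidden concepts: The complexity of telling knowledge bases apart

Claude

*Autonomous unpublished manuscript*

## Abstract

Two knowledge bases that answer every query alike are interchangeable. We ask how hard it is to recognize this in the probabilistic description logic P-CLASSIC with hidden concepts. For P-CLASSIC's own query language the problem is Ackermann-complete, even with one visible concept, one role, and two fillers per individual. Adding either disjunction or existential quantification to the queries makes it undecidable. Adding full negation, which supplies both, makes it easy. In that language, two knowledge bases with $n$ p-classes in total and at most $b$ fillers per role either agree on all concepts or differ on one of depth at most $(b+1)n$. When the networks are given as tables of outcomes, equivalence under full negation is in coRP, and is polynomial-time Turing equivalent to polynomial identity testing.

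## 1 Introduction

Knowledge bases are revised, merged and simplified throughout their lives. After such a change, one wants to know whether any answer has changed with it. For a probabilistic knowledge base this is seldom evident from the text, since quite different latent structures can explain the same observations.

P-CLASSIC (Koller, Levy and Pfeffer 1997) describes a random individual by a collection of *p-classes*. Each is a Bayesian network that chooses the individual's properties, the numbers of its role fillers, and the p-classes from which those fillers are drawn. Its authors give an efficient algorithm for a single query, and close with two kinds of extension. The networks may contain *hidden concepts*, which queries cannot mention and which serve to correlate fillers. The queries may be enriched with disjunction, existential quantification, full negation, or qualified number restrictions. Each of these four makes a single query harder to answer.

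In this paper, we ask when two knowledge bases with hidden concepts give the same answers to *all* queries, and we settle the question for the original language and the four enrichments. The original language is decidable but not primitive recursive. Disjunction alone and existential quantification alone are undecidable. Full negation admits a randomized polynomial-time test on tabulated networks. Qualified number restrictions reduce to a known problem.

The closest earlier work concerns automata. Equivalence is decidable in polynomial time for probabilistic word automata (Tzeng 1992). For weighted tree automata it is in randomized polynomial time (Seidl 1990), and is equivalent to polynomial identity testing (Marušić and Worrell 2015). Those results compare the weights of individual trees. A concept without qualified number restrictions cannot count fillers that look alike, so here the weights must first be summed over all indistinguishable trees. We show that for full negation this summation leaves the complexity unchanged, while for two smaller languages it destroys decidability. Our Ackermann bounds build on those for polynomial automata (Benedikt *et al.* 2017). In classical description logic, Botoeva *et al.* (2019) have already found that a larger query language can be easier to compare against: inseparability of $\mathcal{ALC}$ knowledge bases is undecidable for conjunctive queries and decidable for their unions. To our knowledge, equivalence in P-CLASSIC has not been studied.

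## 2 The Language

### 2.1 The Description Logics

We write $\mathcal{ALN}$ for the description language of P-CLASSIC:

$$C,D\;\to\;\top\mid A\mid\neg A\mid(\mathsf{fills}\ Q\ o)\mid(\ge h\,R)\mid(\le h\,R)\mid C\sqcap D\mid\forall R.C .$$

Here $A$ is a visible primitive concept, $Q$ an attribute with finitely many values, and $R$ a role. The four enrichments are:

- $\mathcal{ALUN}$, which adds $C\sqcup D$;
- $\mathcal{ALEN}$, which adds $\exists R.C$;
- $\mathcal{ALCN}$, which adds $\neg C$, and hence both of the above;
- $\mathcal{ALQ}$, which adds $(\ge h\,R.C)$ and $(\le h\,R.C)$.

### 2.2 The Probabilistic Component

A *profile* $a$ fixes the visible concepts, the attributes, and a number $h_R(a)\le b$ of fillers for each role, where $b\ge1$. Each profile is an $\mathcal{ALN}$ concept.

We present a p-class by the *table* of outcomes of its network. A row $(p,a,(P_R)_R)$ consists of a positive rational probability, a profile, and a filler p-class for each role. The probabilities in a table sum to 1. Any network can be tabulated, possibly at exponential cost. Conversely, a table is a network of polynomial size in which hidden concepts select the row and determine all other nodes. Probabilities are written in binary and $b$ in unary.

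A p-class $P$ generates a random, possibly infinite, tree. We choose a row, give the root its profile $a$, and for each role $R$ attach $h_R(a)$ independent trees drawn from $P_R$. This is the generative process of Koller *et al.* We identify $P$ with the resulting distribution, and write $P(C)$ for the probability that the root satisfies $C$.

With $n$ p-classes in all, let $v(C)=(P(C))_P\in\mathbb Q^n$. Independence of the fillers gives

$$v\big(a\sqcap\textstyle\sqcap_R\,\forall R.C_R\big)=F_a\big((v(C_R))_R\big),\qquad F_a(x)[P]=\displaystyle\sum p\prod_R x_R[P_R]^{h_R(a)},\tag{1}$$

where the sum is over the rows of $P$ with profile $a$. The map $F_a$ has degree at most $b$ in each argument $x_R\in\mathbb Q^n$.

## 3 Equivalence of Knowledge Bases

To compare two knowledge bases, we pool their p-classes and compare the two root p-classes.

**Definition 3.1:** P-classes $P$ and $P'$ are *$\mathcal L$-equivalent* if $P(C)=P'(C)$ for every concept $C$ of the language $\mathcal L$. ∎

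Since $\Pr(D\mid C)=\Pr(C\sqcap D)/\Pr(C)$, this says that all probabilistic subsumption queries receive the same answers.

As an example, let each person eat exactly three foods, which themselves eat nothing. Each food is healthy with a probability $p$ that depends on a hidden concept of the person. In $P$, we have $p=1/3$ with probability $27/34$, and $p=1$ otherwise. In $P'$, we have $p=2/3$ with probability $27/34$, and $p=0$ otherwise. Both give probability $8/34$ to an entirely healthy diet and $8/34$ to an entirely unhealthy one, so they are $\mathcal{ALCN}$-equivalent. Yet the probability of at least two healthy foods is $14/34$ in $P$ and $20/34$ in $P'$.

**Theorem 3.2:** *For p-classes with hidden concepts, presented by tables:*

1. *$\mathcal{ALCN}$-equivalence is in coRP, and is polynomial-time Turing equivalent to polynomial identity testing for arithmetic circuits (PIT).*
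2. *$\mathcal{ALN}$-equivalence is Ackermann-complete.*
3. *$\mathcal{ALUN}$-equivalence and $\mathcal{ALEN}$-equivalence are undecidable.*

Sections 4 and 5 prove the theorem. The remaining language needs no new method. An $\mathcal{ALQ}$ concept can describe any finite number of levels of a tree up to isomorphism, so $\mathcal{ALQ}$-equivalence is equality of distributions. Because fillers are exchangeable, we may order them. A weighted tree automaton then computes the probabilities of finite initial subtrees, and Seidl's test applies after the usual binary encoding.

## 4 Equivalence Algorithm for Full Negation

A direct approach would list all complete descriptions of each depth and compare their probabilities. There are far too many, and it is not clear when to stop. Both difficulties are removed by one observation: once the probability vectors span a subspace with enough redundancy, it no longer matters which vectors do so.

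### 4.1 Types

We consider only profiles that occur in the tables, and trees built from them. Let $\mathcal T_0=\{\top\}$. A *type* in $\mathcal T_{d+1}$ is a pair $(a,S)$, where $S=(S_R)_R$ gives a subset of $\mathcal T_d$ for each role. It stands for the concept

$$a\sqcap\textstyle\sqcap_R\big(\forall R.(\sqcup_{s\in S_R}s)\sqcap\sqcap_{s\in S_R}\exists R.s\big).$$

By induction, $\mathcal T_d$ partitions the trees into possibly empty cells, $\mathcal T_{d+1}$ refines $\mathcal T_d$, and each $\mathcal{ALCN}$ concept is a union of cells of $\mathcal T_d$ for all large $d$. Writing $v_s=v(s)$, inclusion–exclusion and (1) give

$$v_{(a,S)}=\sum_{B\subseteq S}(-1)^{|S\setminus B|}F_a(x_B),\qquad x_B=\Big(\sum_{s\in B_R}v_s\Big)_R.\tag{2}$$

Here inclusion is taken role by role, and cardinalities are summed over the roles.

A *family* is a finite indexed list of vectors, with repetitions allowed. Formula (2) turns any family $\mathbf v$ in $\mathbb Q^n$ into a family $\Psi(\mathbf v)$, indexed by pairs $(a,S)$. For $\mathbf v_d=(v_s)_{s\in\mathcal T_d}$ we have $\mathbf v_{d+1}=\Psi(\mathbf v_d)$. The p-classes $P,P'$ are equivalent exactly when the functional $x\mapsto x[P]-x[P']$ vanishes on every $\mathbf v_d$.

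### 4.2 Similar Families

Put $K=b+1$.

**Definition 4.1:** A subspace $L$ is *saturated* in a family if every linear functional that does not vanish on $L$ is nonzero on at least $K$ members lying in $L$. We write $\mathbf v\approx_L\mathbf w$ if $L$ is saturated in both families and some bijection between their members outside $L$ preserves classes modulo $L$. *Similarity*, written $\sim$, is the equivalence relation generated by all the $\approx_L$. ∎

A saturated subspace is spanned by the members it contains. Hence similar families have the same span.

**Lemma 4.2:** *Similarity is preserved by linear maps, by disjoint unions, and by $\Psi$.*

**Proof:** It suffices to treat $\mathbf v\approx_L\mathbf w$. For a linear map $M$, the subspace $ML$ is saturated in both images, as one sees by composing functionals with $M$. The bijection restricts to the members outside $ML$. Adjoining one family to both sides preserves $\approx_L$, which gives the claim for unions.

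For $\Psi$, let $E$ index the members outside $L$, identified through the bijection. Write $B\subseteq E$ if every $B_R$ lies in $E$, and let $\bar L=\prod_R L$. For $B\subseteq E$, the coset $x_B+\bar L$ is the same for both families. So is the subspace

$$L'=\operatorname{span}\{F_a(x)-F_a(x') : a\text{ a profile},\ B\subseteq E,\ x,x'\in x_B+\bar L\}.$$

We show that $\Psi(\mathbf v)\approx_{L'}\Psi(\mathbf w)$. If $S\subseteq E$, the two members indexed by $(a,S)$ agree modulo $L'$, term by term in (2). Otherwise some $s\in S_R$ has its vector in $L$. Pairing the terms of (2) that differ only in whether $s\in B_R$ shows that the member lies in $L'$.

It remains to show that $L'$ is saturated, say in $\Psi(\mathbf v)$. Let $\lambda$ be a functional that does not vanish on $L'$. For some $a$ and $B\subseteq E$, the polynomial $y\mapsto\lambda F_a(x_B+y)$ is nonconstant on $\bar L$. By Möbius inversion, there is an $S^0\subseteq E$ for which

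$$g(y)=\sum_{B\subseteq S^0}(-1)^{|S^0\setminus B|}\,\lambda F_a(x_B+y)$$

is nonconstant on $\bar L$. Let $j\ge1$ be its total degree. Choose a nonzero component of $g$ of total degree $j$ that is homogeneous, of degree $j_R\le b$, in each $y_R$.

Suppose $S'$ picks $j_R$ distinct members in $L$ for each role $R$. The value of $\lambda$ on the member $(a,S^0\cup S')$ is the $j$-fold finite difference of $g$ in the directions picked. Since $\deg g=j$, this is the $j$th derivative of $g$ in those directions. By the choice of the $j_R$, it is a nonzero multilinear form on $L^j$, evaluated at the vectors picked.

Fix the arguments one at a time, keeping the form nonzero in those that remain. At each step the unsuitable vectors form a proper subspace of $L$, so at least $K$ members are suitable. Excluding those already picked for the same role, and disregarding order, we obtain at least $\prod_R\binom K{j_R}$ choices of $S'$. This is at least $K$, because every $j_R<K$ and some $j_R\ge1$. Each choice gives a member in $L'$ on which $\lambda$ is nonzero. ∎

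**Theorem 4.3:** *If two of the $n$ p-classes are not $\mathcal{ALCN}$-equivalent, they differ on a type in $\mathcal T_{(b+1)n}$.*

**Proof:** We borrow a potential from matroid partition (Edmonds 1965). Let

$$\varphi_d(L)=K\dim L+\#\{s\in\mathcal T_d: v_s\notin L\},\qquad\rho_d=\min_L\varphi_d(L).$$

Each $v_s$ is the sum of the vectors of the types that refine $s$. So a type with its vector outside $L$ has a refinement with its vector outside $L$, and $\varphi_d\le\varphi_{d+1}$. As $\rho_0=1$ and every $\rho_d\le Kn$, there is a $d<Kn$ with $\rho_d=\rho_{d+1}$.

Let $L$ minimize $\varphi_{d+1}$. Then $\rho_d\le\varphi_d(L)\le\varphi_{d+1}(L)=\rho_d$, so $L$ minimizes both potentials. Comparing $L$ with $L\cap\ker\lambda$ shows that it is saturated in both $\mathbf v_d$ and $\mathbf v_{d+1}$.

Since the two potentials agree at $L$, each type outside $L$ has exactly one refinement outside $L$, and the other types have none. That one refinement has the same vector modulo $L$. Thus $\mathbf v_d\approx_L\mathbf v_{d+1}$. By Lemma 4.2, all later families are similar to $\mathbf v_d$, and so have the same span. The spans of the earlier families are contained in it. ∎

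### 4.3 The Algorithm

The procedure **Prune** shrinks a family in $\mathbb Q^m$. It repeatedly extracts a basis from the members not yet extracted, until $K$ successive bases have the same span $L$. It keeps the extracted members and discards the rest, all of which lie in $L$. The result is $\approx_L$ to the input. Each dimension occurs at most $K$ times, so at most $Km^2$ members are kept. This is a linear analogue of the sparse certificates of Nagamochi and Ibaraki (1992).

Even for a small family $\mathbf w$, the family $\Psi(\mathbf w)$ may be exponentially large, so we prune while building it. In the manner of Raz and Shpilka (2005) and Saxena (2008), we split (2) into linear steps, using

$$\sum_{B\subseteq S}(-1)^{|S\setminus B|}\Big(\sum_{s\in B}y_s\Big)^h=h!\,[z^h]\prod_{s\in S}(e^{zy_s}-1).\tag{3}$$

For a profile $a$, a working vector holds one polynomial in $z$, modulo $z^{b+1}$, for each row with profile $a$. We use three linear maps:

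- $\mathrm{Mul}_{R,s}$ multiplies the entry of each row by $e^{z\,w_s[P_R]}-1$, where $P_R$ is that row's filler p-class.
- $\mathrm{Coef}_R$ replaces each entry by $h_R(a)!$ times its coefficient of $z^{h_R(a)}$.
- $\mathrm{Sum}$ adds up the constant terms of the rows of each p-class, giving a vector in $\mathbb Q^n$.

```
ALGORITHM TestEquivalence(P, P')
w := the family whose only member is (1,...,1)
repeat K·n times
    for each profile a
        u := the family whose only member lists the
             probabilities of the rows with profile a
        for each role R
            for each index s of w
                u := Prune(u ⊎ Mul[R,s] u)
            u := Coef[R] u
        u[a] := Sum u
    w := Prune(disjoint union of all u[a])
accept iff x[P] = x[P'] for every member x of w
```

Figure 1: Algorithm **TestEquivalence**

**Theorem 4.4:** *Algorithm* **TestEquivalence** *decides $\mathcal{ALCN}$-equivalence of tabulated p-classes with polynomially many arithmetic operations and zero tests. The problem is in coRP, and in polynomial time relative to PIT.*

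**Proof:** Without pruning, one round would turn $\mathbf w$ into $\Psi(\mathbf w)$, by (2) and (3). By Lemma 4.2, after $d$ rounds with pruning we have $\mathbf w\sim\mathbf v_d$. Correctness follows from Theorem 4.3. All families have polynomial size, which bounds the number of operations.

Represent each rational by circuits for a numerator and a denominator. Every zero test is then an instance of PIT.

For coRP, run the algorithm modulo a random prime with polynomially many bits that exceeds $b$ and divides no input denominator. Accept if sampling fails to find such a prime. The integers in the exact run have at most exponentially many bits. With high probability the prime divides none of the nonzero ones, and then the two runs make the same decisions. Whatever the prime, pruning only selects members, so each member of the final family is the residue of the vector of an actual type. Equivalent p-classes are therefore always accepted. ∎

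When the algorithm rejects, the types retained in its rounds define a separating concept by an acyclic terminology of polynomial size.

## 5 Lower Bounds and the Smaller Languages

### 5.1 Signed Combinations of P-Classes

All our reductions use one role $R$, no attributes, and exactly $b$ fillers for every individual. Number restrictions are then constantly true or false, and a profile is just a *label*, that is, a truth assignment to the visible concepts.

The obstacle is that the fillers of an individual are independent draws from one p-class. We cannot ask directly for one filler of each of several kinds. We get around this with signed measures. Simulating signed weights by probabilities goes back to Turakainen (1969).

A *combination* is a rational linear combination of p-classes. Its *mass* is the sum of its coefficients, and its *deficit* is the absolute sum of its negative coefficients. A convex combination is again a p-class, obtained by mixing tables. So a combination of mass 0 can be written $\kappa(P-P')$ with $\kappa>0$, and asking whether it vanishes on all concepts is an equivalence question.

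For signed measures $\mu_1,\dots,\mu_b$ on unordered trees, let $a\langle\mu_1,\dots,\mu_b\rangle$ be the image of their product when the trees are placed below a root labelled $a$. This *constructor* is symmetric and multilinear. For a p-class $M$, we write $a\langle M^b\rangle$ for $a\langle M,\dots,M\rangle$, which is a p-class with one row. For p-classes $P_1,\dots,P_b$, polarization gives

$$a\langle P_1,\dots,P_b\rangle=\sum_{\emptyset\ne I\subseteq\{1,\dots,b\}}(-1)^{b-|I|}\frac{|I|^b}{b!}\,a\langle M_I^b\rangle,\qquad M_I=\frac1{|I|}\sum_{i\in I}P_i.\tag{4}$$

An *expression* is built from p-classes and unknowns by linear combinations and constructors, with unknowns occurring only inside constructors. Its mass is found by reading p-classes and unknowns as 1 and constructors as products. Applying (4) from the inside out turns an expression without unknowns into a combination of the same mass. The next two lemmas allow recursion.

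**Lemma 5.1:** *Let $c>0$ be rational and let $P_i,N_i$ be finitely many new names. Let each $e_i$ be a combination, of mass 1 and deficit at most $c$, of existing p-classes and of one-row p-classes whose fillers may refer to the new names. Then the new names can be given tables such that $(1+c)P_i-cN_i=e_i$.*

**Proof:** Write $e_i=e_i^+-e_i^-$ with nonnegative coefficients and masses $1+c'$ and $c'$, where $c'\le c$. Take any p-class $M$ occurring in $e_i$. Define $P_i$ and $N_i$ as the mixtures $(e_i^++(c-c')M)/(1+c)$ and $(e_i^-+(c-c')M)/c$. This is not circular, since a row only names its filler p-class. ∎

**Lemma 5.2:** *Let $\beta_i$ be combinations of mass 1, and let $e_i(X)$ be expressions of mass 1 in finitely many unknowns $X_i$. For every rational $\eta>0$ below a computable bound, one can construct combinations $X_i$ of mass 1 with $X_i=(1-\eta)\beta_i+\eta\,e_i(X)$.*

**Proof:** Let $c$ be 1 plus the largest deficit of a $\beta_i$. Substitute $(1+c)P_i-cN_i$ for $X_i$ and expand each $e_i$ by (4). The coefficients do not depend on $\eta$. For small $\eta$ the right-hand sides therefore have deficit at most $c$, and Lemma 5.1 applies. ∎

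As a first use, we complete part 1 of Theorem 3.2. The reduction is in the spirit of that of Marušić and Worrell (2015).

**Theorem 5.3:** *PIT reduces in polynomial time to equivalence in each of the five languages.*

**Proof:** PIT is polynomial-time equivalent to testing whether a circuit over $+,-,\times$ with inputs 0 and 1 evaluates to zero (Allender *et al.* 2009). By carrying 0, 1 and earlier values forward, we may arrange the circuit in layers, with each gate computing $g_1g_2\pm g_3g_4$ from the previous layer.

Take $b=2$ and labels $A,\bar A$. Let $\zeta_0$ be the tree labelled $A$ everywhere minus the tree labelled $\bar A$ everywhere, and let $\zeta_{l+1}=A\langle\zeta_l,\zeta_l\rangle$. Then $\zeta_l$ has value 1 on $(\forall R.)^lA$.

For each gate $g$ in layer $l$, we build a difference $\Delta_g$ of two p-classes with $\Delta_g=\kappa_l\,\mathrm{val}(g)\,\zeta_l$ and $\kappa_l>0$. Layer 0 is immediate. Expanding $A\langle\Delta_{g_1},\Delta_{g_2}\rangle\pm A\langle\Delta_{g_3},\Delta_{g_4}\rangle$ by (4) gives 24 terms, with mass 0 and deficit 12. Dividing by 12 gives $\Delta_g$, with $\kappa_{l+1}=\kappa_l^2/12$. Each gate adds a bounded number of tables of bounded size. The two p-classes of the output gate are equivalent exactly when its value is zero. ∎

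### 5.2 The Original Query Language

We use the following result of Benedikt *et al.* (2017). Given $x_0\in\mathbb Q^m$ and polynomial maps $p_1,\dots,p_k:\mathbb Q^m\to\mathbb Q^m$, it is Ackermann-hard to decide whether the last coordinate vanishes at every vector reachable from $x_0$. Their output polynomial is stored here as the last coordinate. The class Ackermann is taken with primitive recursive reductions (Schmitz 2016).

**Theorem 5.4:** *$\mathcal{ALN}$-equivalence is Ackermann-complete. It is hard already with one visible concept, one role, and exactly two fillers per individual.*

**Proof:** *Hardness.* Put $\mu*\nu=\frac12A\langle\mu,\nu\rangle+\frac12\bar A\langle\mu,\nu\rangle$, and let $U$ be the p-class with $U=U*U$. Let $w$ range over sequences in $\{1,-1,0\}$ that are eventually zero, and let $\sigma$ be the shift. Define $C_{00\cdots}=\top$ and $C_w=\alpha\sqcap\forall R.C_{\sigma w}$, where $\alpha$ is $A$, $\neg A$ or $\top$ according as $w_1$ is $1$, $-1$ or $0$. On our trees, every $\mathcal{ALN}$ concept is empty or equivalent to some $C_w$.

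Since $U(C_w)>0$, we may define $\hat\mu(w)=\mu(C_w)/U(C_w)$. Then

$$\widehat{\mu*\nu}(w)=\hat\mu(\sigma w)\,\hat\nu(\sigma w).\tag{5}$$

Let $Y_1=\frac12A\langle U,U\rangle-\frac12\bar A\langle U,U\rangle$ and $Y_{j+1}=Y_j*U$. These have mass 0, and $\hat Y_j(w)=w_j$.

Choose homogeneous polynomial maps $\tilde p_1,\dots,\tilde p_k$ of positive degree on $\mathbb Q^{m+1}$ with $\tilde p_j(1,x)=(1,p_j(x))$. Let $\tilde p_0$ be the constant map $(1,x_0)$. Let $\chi_0,\dots,\chi_k$ be polynomials that, on $\{1,-1,0\}^r$, are the indicators of $k+1$ distinct nonzero points. Set

$$\Phi(z,y)=\sum_{j=0}^k\chi_j(y)\,\tilde p_j(z).$$

This map has no constant term. Choose $d\ge r$ with $2^d\ge\deg\Phi$. In each monomial of the coordinate $\Phi_i$, replace $z_l$ by $X_l-U$ and $y_j$ by $Y_j$. Pad it to $2^d$ factors with copies of $U$, and combine the factors by $*$ along a complete binary tree of depth $d$. Summing with the coefficients of $\Phi_i$ gives an expression $e_i$ of mass 0.

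By Lemma 5.2 we can solve $X_i=(1-\eta)U+\eta(U+e_i)$. By (5), the vector $z(w)=(\hat X_i(w)-1)_i$ satisfies

$$z(00\cdots)=0,\qquad z(w)=\eta\,\Phi\big(z(\sigma^dw),\,w_{d+1},\dots,w_{d+r}\big).$$

By induction, each $z(w)$ is a multiple, possibly zero, of $(1,x)$ for a reachable $x$. Successive steps read disjoint blocks of $w$, so every reachable $x$ occurs with a nonzero multiplier. Hence the last of the combinations $X_i-U$ vanishes on all $\mathcal{ALN}$ concepts exactly when the last coordinate is always zero.

*Membership.* We apply the ideal-chain argument of Benedikt *et al.* along a branch. Any $\mathcal{ALN}$ concept can be built from $\top$ by steps $\alpha\sqcap\sqcap_R\forall R.C_R$, where $\alpha$ is a condition on the profile. By (1), each step acts on vectors as a sum of maps $F_a$.

Take a separating concept with the fewest steps, and let $C_0,C_1,\dots$ be the subconcepts along a branch, starting at the root. Let $f_i(x)$ be the difference between the two root probabilities when $x$ is used in place of $v(C_i)$. Then $\deg f_i\le b^i$ and $f_j(v(C_j))\ne0$. By minimality, $f_i(v(C_j))=0$ for $i<j$. So $f_j$ lies outside the ideal generated by its predecessors.

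Take the leading monomial of the normal form of $f_j$ modulo that ideal, in a graded order. It has degree at most $b^j$, and none of the earlier such monomials divides it. A sequence of monomials in $n$ variables with these two properties has length at most Ackermannian in $n+b$ (Figueira *et al.* 2011; Schmitz 2016). It suffices to try all concepts up to that depth. ∎

In particular, no primitive recursive function bounds the length of the shortest P-CLASSIC query that separates two knowledge bases.

### 5.3 Disjunction and Existential Quantification

**Theorem 5.5:** *There are a fixed visible vocabulary with one role, and a fixed $b$, for which $\mathcal{ALUN}$-equivalence and $\mathcal{ALEN}$-equivalence are both undecidable.*

One reduction serves both languages. It starts from the following *colouring problem*. We are given a complete deterministic automaton over $\Sigma\times\Sigma$, with start state $q_0$ and a set $\mathrm{Ok}(q)\subseteq\{0,1\}^2$ for each state. A *solution* consists of a length $\ell$ and maps $f_1,f_2:\Sigma^\ell\to\{0,1\}$ with

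$$(f_1(u_1),f_2(u_2))\in\mathrm{Ok}\big(q_0\cdot(u_1,u_2)\big)\quad\text{for all }u_1,u_2\in\Sigma^\ell.$$

**Lemma 5.6:** *For some fixed $\Sigma$, it is undecidable whether a solution exists.*

**Proof:** Fix a deterministic Turing machine with a one-way infinite tape for which it is undecidable whether it uses bounded space on input $w$. A universal machine that marks a fresh cell at each simulated step will do. Let words of length $\ell$ encode its configurations on $\ell$ cells. An automaton can impose the following conditions:

- $\ell>|w|$;
- $f_1(u_1)=f_2(u_2)$ if $u_1=u_2$;
- $f_1(u_1)\le f_2(u_2)$ if $u_2$ is the successor of the configuration $u_1$;
- $f_1(u_1)=1$ if $u_1$ is the initial configuration;
- $f_1(u_1)=0$ if the head of $u_1$ is on the last cell.

In a solution, colour 1 propagates along the run, so the head never reaches cell $\ell$. Conversely, if it never does and $\ell>|w|$, we give colour 1 to exactly the reachable configurations. ∎

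**Absorption.** Assume $0,1\notin\Sigma$. Let $\Gamma$ be the set of *marks* $x^i$, for $x\in\Sigma\cup\{0,1\}$ and $i\in\{1,2\}$. Give each mark its own label, and choose one more label $\iota$. None of these is to be the all-false or the all-true label.

We identify a mark with the tree that carries its label everywhere. Let $J_0$ and $J_1$ be the all-false and all-true trees. The marks and $J_0,J_1$ are the *atoms*, and each is a p-class. Take $b\ge|\Gamma|+|\Sigma|^2+3$, and write

$$[\mu_1,\dots,\mu_j]=\iota\langle\mu_1,\dots,\mu_j,J_1,J_0,\dots,J_0\rangle.$$

We always have $j\le b-2$. A *pattern* is a tree built from atoms by finitely many applications of the bracket, at least one. A tree $t$ *absorbs* a tree $s$ if it satisfies every $\mathcal{ALEN}$ concept that $s$ satisfies.

**Lemma 5.7:** *Let $s$ and $t$ have the same root label, and let $J_0$ and $J_1$ be children of $s$. If every child of $s$ is absorbed by a child of $t$, then $t$ absorbs $s$.*

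**Proof:** No literal holds in both $J_0$ and $J_1$. By structural induction, an $\mathcal{ALEN}$ concept that holds in both is therefore true in every complete $b$-ary tree. So any conjunct $\forall R.C$ true in $s$ is true in $t$. Conjuncts of the other kinds transfer by hypothesis. ∎

We need a tree that absorbs all patterns. This calls for prescribed children at infinitely many nodes, whereas Lemma 5.2 recurses only with small probability. We use instead the fact that, when $b$ is large, independent draws almost always supply the required children anyway.

**Lemma 5.8:** *For $b$ large enough in terms of $|\Gamma|$, there is a combination $V$ that is a probability measure, and whose trees almost surely have root label $\iota$ and absorb every pattern.*

**Proof:** Take new names $P,N$ and put $V=2P-N$. Let $\Omega$ consist of $V$ and the atoms. For $Z\subseteq\Omega$, let $M_Z=(N+\sum_{\mu\in Z}\mu)/(|Z|+1)$. Since $N+V=2P$, each $M_Z$ is a convex combination of p-classes. Let $\theta$ be the number of words of length $b$ over $\Omega\cup\{N\}$ in which every element of $\Omega$ occurs. Consider the equation

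$$V=\frac1\theta\sum_{Z\subseteq\Omega}(-1)^{|\Omega\setminus Z|}(|Z|+1)^b\,\iota\langle M_Z^b\rangle.$$

By inclusion–exclusion, the right side is the average of $\iota\langle\mu_1,\dots,\mu_b\rangle$ over those $\theta$ words, so it has mass 1. As $b$ grows, $\theta/(|\Omega|+1)^b$ tends to 1 and the deficit tends to 0. For large $b$, Lemma 5.1 with $c=1$ makes the equation true.

The description as an average shows, by induction on $d$, that $V$ is nonnegative on events about the first $d$ levels. Hence $V$ is a probability measure. It also shows that a tree from $V$ can be generated with every atom among its children, and with one child drawn from $V$. Lemma 5.7 and induction on the nesting depth of patterns finish the proof. ∎

**The encoding.** Fix such a $b$. For marks $\gamma,\gamma'$, put $W(\gamma,\gamma')=[V,\ \Gamma\setminus\{\gamma,\gamma'\}]$, where a set inside a bracket stands for the list of its members. Let $\beta_q$ be the average of $V$ and the measures $W(c_1^1,c_2^2)$ for $(c_1,c_2)\in\mathrm{Ok}(q)$. By Lemma 5.2, for some $\eta<|\Sigma|^{-2}$ there are combinations of mass 1 satisfying

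$$S^i_x=\tfrac{1-\eta}2\big([x^i,0^i]+[x^i,1^i]\big)+\eta\,\big[x^i,\ [\,S^i_y: y\in\Sigma\,]\big],$$

$$T_q=(1-\eta)\beta_q+\eta\,\Big[\Gamma,\ \big\{[\,T_{q\cdot(x_1,x_2)},\,W(x_1^1,x_2^2)\,] : x_1,x_2\in\Sigma\big\}\Big].$$

These equations determine the measures level by level. So $S^i_x$ and $T_q$ are the distributions generated by reading the equations as a stochastic grammar. By the choice of $\eta$, derivations are almost surely finite, and each finite derivation has positive probability.

A derivation from $S^i_x$ is a finite $\Sigma$-branching tree with a colour at each leaf, and it yields a pattern. A derivation from $T_q$ is a finite $\Sigma^2$-branching tree. Each of its leaves either is blank (the choice $V$) or carries a pair allowed by its state. We use the same letter for a derivation and for the tree it yields.

For $s$ from $S_x^i$ and $t$ from $T_q$, we say that $t$ *matches* $s$ in two cases:

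- both are leaves, $t$ carries a pair $(c_1,c_2)$, and $s$ has colour $c_i$;
- neither is a leaf, and the subderivation $t_{x_1x_2}$ matches $s_{x_i}$ for all $x_1,x_2$.

For an atom $s$, let the concept $D_s$ state its label. For a pattern $s$, let $D_s$ be the conjunction of $\iota$ and the concepts $\exists R.D_{s'}$ for the children $s'$ of $s$. Then $s$ satisfies $D_s$.

**Lemma 5.9:** *Almost surely, if $t$ matches $s$ then $t$ does not satisfy $D_s$, and otherwise $t$ absorbs $s$.*

**Proof:** We use induction on the derivations, and apply Lemmas 5.7 and 5.8 throughout. A blank leaf absorbs $s$. A leaf $W(c_1^1,c_2^2)$ has a child absorbing each child of $s$, unless $s$ is a leaf of colour $c_i$. In that case it has no child labelled $c_i^i$, and fails $D_s$. If $s$ is a leaf and $t$ is not, then $t$ has all atoms as children and absorbs $s$.

Suppose neither is a leaf. Write $s=[x^i,s^*]$ with $s^*=[s_y:y\in\Sigma]$. The children of $t$ labelled $\iota$ are the trees $B_{x_1x_2}=[t_{x_1x_2},w_{x_1x_2}]$, with $w_{x_1x_2}$ drawn from $W(x_1^1,x_2^2)$. The tree $w_{x_1x_2}$ absorbs $s_y$ for every $y\ne x_i$. It fails $D_{s_{x_i}}$, since it lacks the mark $x_i^i$.

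If some $t_{x_1x_2}$ does not match $s_{x_i}$, it absorbs $s_{x_i}$. Then $B_{x_1x_2}$ absorbs $s^*$, and $t$ absorbs $s$. If all of them match, then no child of $B_{x_1x_2}$ satisfies $D_{s_{x_i}}$. So no child of $t$ satisfies $D_{s^*}$, and $t$ fails $D_s$. ∎

**Proof of Theorem 5.5:** Fix $x\in\Sigma$, and put $S^i=S^i_x$ and $T=T_{q_0}$. We first show that a solution exists exactly when some derivation $t$ from $T$ matches both some $s^1$ from $S^1$ and some $s^2$ from $S^2$.

A solution gives three such derivations, of uniform depth $\ell$. Conversely, let $u_1,u_2$ be the addresses of any leaves of $s^1,s^2$. Extend them to infinite words and follow the pair down $t$ to a leaf. By matching, the two components of its address are leaves of $s^1$ and $s^2$, so they are $u_1$ and $u_2$. Hence $|u_1|=|u_2|$, and the two colours form an allowed pair. The leaf colourings are thus a solution.

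Now consider the combination

$$\xi=[\,T,\ J_0-S^1,\ J_0-S^2\,].$$

It has mass 0, so $\xi=\kappa(P-P')$ for computable p-classes $P,P'$.

Suppose there is no solution. For independent $t,s^1,s^2$, the value $\xi(C)$ is the expectation of

$$1_C[t,J_0,J_0]-1_C[t,s^1,J_0]-1_C[t,J_0,s^2]+1_C[t,s^1,s^2].$$

By Lemma 5.9, almost surely $t$ absorbs $s^1$ or $s^2$, say $s^1$. By Lemma 5.7, the trees $[t,s^1,u]$ and $[t,J_0,u]$ then absorb each other, for any $u$. So the four terms cancel for every $\mathcal{ALEN}$ concept $C$. The negation of an $\mathcal{ALUN}$ concept is a disjunction of $\mathcal{ALEN}$ concepts, since $\exists R$ and $\sqcap$ distribute over $\sqcup$. By inclusion–exclusion, $\xi$ vanishes on $\mathcal{ALUN}$ too.

Suppose there is a solution, with matching derivations $t,s^1,s^2$. Let $G=\neg D_{s^1}\sqcap\neg D_{s^2}$, which is in $\mathcal{ALUN}$ once negations are pushed inward. Both $J_0$ and $J_1$ satisfy $G$, so

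$$\xi(\forall R.G)=T(G)\,\big(1-S^1(G)\big)\big(1-S^2(G)\big).$$

The first factor is positive by Lemma 5.9. The others are positive because $s^i$ satisfies $D_{s^i}$. Thus an $\mathcal{ALUN}$ concept separates $P$ from $P'$. Its complement is $\exists R.D_{s^1}\sqcup\exists R.D_{s^2}$. Hence $\xi$ is nonzero on one of these disjuncts or on their conjunction, and all three are in $\mathcal{ALEN}$.

In both languages, therefore, $P$ and $P'$ are equivalent exactly when there is no solution. The vocabulary and $b$ depend only on $\Sigma$. ∎

## 6 Discussion and Extensions

### 6.1 The Underlying Description Logic

A richer query language gives a finer equivalence. So $\mathcal{ALCN}$-equivalence is an efficiently checkable sufficient condition for equivalence in the three smaller languages. As the example in Section 3 shows, it certifies replacements that a test for equality of distributions would refuse.

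The number of fillers also matters. If $b\le2$, then $\mathcal{ALEN}$ describes any finite number of levels up to isomorphism: two equal fillers are described by $\forall R.s$, and two different ones by $\exists R.s\sqcap\exists R.s'$. In this range $\mathcal{ALEN}$-equivalence coincides with $\mathcal{ALCN}$-equivalence. Adding existential quantification thus takes the problem from Ackermann-complete to coRP when $b=2$, and to undecidable when $b$ is large. We have not determined the least $b$ for which Theorem 5.5 holds.

### 6.2 The Probabilistic Component

Hidden concepts are necessary for the lower bounds. Without them, a profile determines its row. Two $\mathcal{ALN}$-equivalent p-classes give each profile $a$ the same probability. Whenever that probability and $h_R(a)$ are positive, the queries $a\sqcap\forall R.C$ show that the two filler p-classes are equivalent as well. Conversely, any relation with these two properties implies equality of distributions, by induction on depth. All five equivalences then coincide, and partition refinement decides them in time polynomial in the tables.

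Theorems 4.3, 5.4 and 5.5 do not depend on whether p-classes are given by tables or by networks. The running time in Theorem 4.4 does, since tabulation can cost an exponential. We leave open whether $\mathcal{ALCN}$-equivalence remains in randomized polynomial time when the p-classes are given by polytrees.
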